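# Stochastic Rounding Error Distribution on Fixed Data: Normal Limits and Their Exceptions for the Inner Product and Horner's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic analyses of stochastic rounding (SR) give upper bounds on the error and its variance. Estimates of significant digits often go further and assume that the error is normal. We study the true variance and distribution for fixed data, in binary floating-point arithmetic without underflow or overflow, and with no statistical model of the rounding errors.

For a left-to-right inner product with nonnegative terms, we prove a normal approximation with an explicit variance for every length $n$ and unit roundoff $u$. The error is asymptotically normal exactly when its standard deviation is large compared with the last place of the result. For arbitrary signs and summation orders, we prove a similar bound with additional terms for changes of exponent.

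For Horner's algorithm, suppose that $nu^2\to0$, that the partial sums vary slowly in magnitude, that the intermediate values mostly avoid powers of two, and that the evaluation point satisfies a Diophantine condition. The variance is then $\sum_k v_k(1-\pi_k)+o(\sum_k v_k)$, where $v_k$ is explicit and $\pi_k$ is the probability of the most likely value after step $k$. The error is asymptotically normal with variance $\sum_k v_k$ if and only if two independent runs rarely agree. For every polynomial of degree $u^{-o(1)}$, slow variation alone gives normality outside a vanishing proportion of evaluation points. For both algorithms, we also construct data whose limiting error is an absorbed Brownian motion.

## 1. Introduction

Stochastic rounding (SR) replaces a real number by one of its two floating-point neighbors, with probabilities that make the result unbiased. It serves as a rounding mode for low-precision computation [5], and as a diagnostic tool in which the spread of several runs measures the accuracy of a program [13, 15]. Both uses depend on the distribution of the computed result.

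Most of the theory gives upper bounds. Connolly, Higham and Mary [2] and Ipsen and Zhou [10] used martingales to replace the factor $nu$ of worst-case analysis by about $\sqrt n\,u$. El Arar, Sohier, de Oliveira Castro and Petit [6] bounded the variance for the inner product and Horner's algorithm, and obtained bounds that remain useful when $nu\gg1$. Later works treat general summation trees [9], sum-product algorithms [3] and limited-precision SR; see the survey [5]. Sao et al. [14] give an exact recurrence for the mean square error of a summation tree. It contains the expected local variances, which they then replace by a calibrated model.

These results leave open the actual size and shape of the error. The authors of [6] point out that normal errors are common in practice, and they assume normality to turn their variance bounds into numbers of significant bits. The same assumption underlies the CESTAC method and one family of confidence intervals in [15]. Parker observed that it can fail [13, p. 49]. To our knowledge, it has not been established for either algorithm of [6] from conditions on the data.

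The martingale central limit theorem requires the sum of the conditional variances to concentrate. The variance of one rounding is $\epsilon^2\theta(1-\theta)$, where $\epsilon$ is the local spacing and $\theta$ is the discarded fraction [6]. In Horner's algorithm, an earlier error of one unit in the last place changes $\theta$ completely. With fixed data, any equidistribution of $\theta$ must therefore be produced by the roundings themselves.

This paper makes the following contributions, in base two and without underflow or overflow.

1. For a left-to-right inner product with nonnegative terms, we give the variance up to an explicit remainder and a normal approximation valid for all data, all $n$ and all $u$ (Theorem 3.3). For arbitrary signs and orders, we prove normality when the standard deviation is large compared with every spacing used, $nu^2\to0$, and the errors rarely change an exponent (Theorem 3.4).
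2. For Horner's algorithm with $nu^2\to0$, we determine the asymptotic variance under three deterministic conditions: slowly varying partial sums, separation from powers of two, and a Diophantine condition on $x$. Under these conditions, the error is normal with an explicit variance if and only if two independent runs rarely agree (Theorem 3.8).
3. For every polynomial of degree $u^{-o(1)}$, slow variation alone implies normality, except at a vanishing proportion of the floating-point numbers $x$ (Theorem 4.2). For instance, in this range and as $n\to\infty$, the relative error of $x^n$ is asymptotically normal with variance $nu^2/(16\ln2)$ for most $x$.
4. For both algorithms, we give data with many comparable rounding errors and a non-normal limit (Section 6).

The results for Horner's algorithm are asymptotic, and we do not obtain a rate of convergence.

Our proof views Horner's algorithm as a driftless random walk on a sequence of incommensurable grids. Central limit theorems for driftless walks in a stationary random environment go back to Lawler [12]. Deuschel, Guo and Ramírez [4] treat time-dependent environments under an ellipticity condition. We borrow their strategy of controlling occupation probabilities, but here the environment is deterministic and ellipticity fails, since an operation may be exact.

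Section 2 fixes the notation. Section 3 proves the results for fixed data, and Section 4 treats typical evaluation points. Section 5 compares the resulting error bounds with those of [6], and Section 6 gives the non-normal examples.

## 2. Notations and definitions

### 2.1. Notation

We write $E$, $V$ and $\sigma$ for expectation, variance and standard deviation, $\|X\|_r$ for the $L^r$ norm, and $\Phi$ for the standard normal distribution function. The fractional part of $t$ is $\{t\}$, and its distance to the nearest integer is $\langle t\rangle$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

For a centered variable $X$, let
$$W(X,s)=\inf\|X-Z\|_2,$$
where the infimum is over all couplings of $X$ with $Z\sim\mathcal N(0,s^2)$. This is the quadratic Wasserstein distance, and $|\sigma(X)-s|\le W(X,s)$. The relation $W(X,s)=o(s)$ means that $X/s$ converges in law to $\mathcal N(0,1)$ and that $V(X)/s^2\to1$.

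Let $X_0=0,\dots,X_m$ be a martingale with increments $\xi_j$, and let $Q$ be the sum of their conditional variances. The inequalities of Burkholder and Rosenthal [8, Chapter 2] give
$$\|X_m\|_4^2\le C\sum_j\|\xi_j\|_4^2,\qquad E\max_jX_j^4\le C\Big(EQ^2+\sum_jE\xi_j^4\Big).\tag{2.1}$$

### 2.2. Floating-point background

Let $\mathcal F$ be the set of binary floating-point numbers of precision $p\ge2$ with unbounded exponent, including zero, and let $u=2^{1-p}$. A binade is an interval $[2^e,2^{e+1})$. The spacing at $z\ne0$ is $\epsilon(z)=u2^{\lfloor\log_2|z|\rfloor}$, and we set $\epsilon(0)=0$. Thus
$$u|z|/2\le\epsilon(z)\le u|z|,\qquad \epsilon(z+w)\le2\epsilon(z)+u|w|.\tag{2.2}$$
All inputs belong to $\mathcal F$.

### 2.3. Stochastic rounding definition

For $h>0$ and $U$ uniform on $[0,1)$, stochastic rounding to $h\mathbb Z$ is
$$R_h(z)=h\lfloor z/h+U\rfloor.$$
Its mean is $z$ and its variance is
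$$G_h(z)=h^2\{z/h\}(1-\{z/h\}).$$
We set $R_0(z)=z$ and $G_0=0$. The SR-nearness mode is $\mathrm{fl}(z)=R_{\epsilon(z)}(z)$, with an independent $U$ for each operation. Computed quantities carry a hat.

**Lemma 2.1.** *Let $h>0$.*

1. *If $h/h'$ is a positive integer and the roundings are independent, then $R_h(R_{h'}(z))$ has the law of $R_h(z)$.*
2. *If the same $U$ is used twice, then $R_h(z+w)-R_h(z)$ has the law of $R_h(w)$. In particular, its mean absolute value is $|w|$.*
3. *The function $G_h$ is subadditive, and $z^2+G_h(z)$ is affine between consecutive points of $h\mathbb Z$.*

*Proof.* In the first two statements, the variable is supported on the two multiples of $h$ enclosing its mean, which determines its law. For the third, $G_h(z)=d(h-d)$ with $d=\mathrm{dist}(z,h\mathbb Z)$. This is a concave nondecreasing function of $d\in[0,h/2]$ that vanishes at zero, and $d$ is subadditive. Finally, $G_h''=-2$ between grid points. ∎

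## 3. The distribution of the error for stochastic rounding

We use two general lemmas. The first is the classical approach to the martingale central limit theorem by Skorokhod embedding [1, 8].

**Lemma 3.1.** *Suppose that each of $e_1,\dots,e_m$, given its predecessors, is centered and takes at most two values. These variables can be realized together with a standard Brownian motion $B$ and a stopping time $\tau$ such that $X=\sum_ie_i$ satisfies*
$$X=B_\tau,\qquad E\tau=V(X),\qquad W(X,s)^2\le E|\tau-s^2|\quad(s\ge0).$$
*Group the $e_i$ into consecutive blocks with sums $\xi_j$. Let $Q$ be the sum of the variances of the $\xi_j$, each conditioned on the earlier errors, and let $\rho^2=\sum_jE\xi_j^4$. Then $E|\tau-Q|\le C\rho$.*

*Proof.* Realize each $e_i$ as the increment of $B$ until it leaves the interval bounded by the two possible values. Let $\tau$ be the total time. The Itô isometry gives $E\tau=V(X)$ and $E(B_\tau-B_{s^2})^2=E|\tau-s^2|$.

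The conditional mean of the duration of block $j$ is the conditional variance of $\xi_j$. The second moment of this duration is at most $CE\xi_j^4$ by the Burkholder–Davis–Gundy and Doob inequalities. Hence $\tau-Q$ is a sum of orthogonal terms and $E(\tau-Q)^2\le C\rho^2$. ∎

The second lemma is a discrete form of Tanaka's local time argument. It says that a martingale cannot often put a large probability on a point that it leaves quickly.

**Lemma 3.2.** *Let $X_0=0,X_1,\dots,X_m$ be a martingale and a Markov chain, with finitely many values. Then*
$$\sum_{j<m}\sum_y\mathbb P(X_j=y)^2\,E\big[|X_{j+1}-y|\mid X_j=y\big]\le2E|X_m|.$$

*Proof.* Let $X'$ be an independent copy. The process $|X_j-X'_j|$ is a submartingale. On the event $X_j=X'_j=y$, Jensen's inequality shows that its expected increment is at least $E[|X_{j+1}-y|\mid X_j=y]$. All the expected increments add up to $E|X_m-X'_m|\le2E|X_m|$. ∎

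### 3.1. Inner product

Let $t_i=a_ib_i$, $y_i=t_1+\dots+t_i$ and $y=y_n$. Evaluation from left to right computes
$$\widehat y_0=0,\qquad\widehat y_i=\mathrm{fl}(\widehat y_{i-1}+\mathrm{fl}(t_i)).$$
Constants in this subsection are absolute.

**Theorem 3.3.** *Suppose that all $t_i\ge0$ and that $y$ is evaluated from left to right. Put*
$$s^2=\sum_{i=1}^nG_{\epsilon(y_i)}(t_i),\qquad\Delta=\epsilon(y).$$
*For every $n$ and every precision,*
$$|V(\widehat y)-s^2|+W(\widehat y-y,s)^2\le C\Delta(s+\Delta).\tag{3.1}$$
*Along a sequence of such problems with $V(\widehat y)>0$, the standardized error converges in law to $\mathcal N(0,1)$ if and only if $s/\Delta\to\infty$.*

*Proof.* Discard the zero terms. Put $\epsilon_i=\epsilon(y_i)$, $Y_i=\widehat y_i-y_i$ and $Y^*=\max_i|Y_i|$. We apply Lemma 3.1 to the increments $\xi_i=Y_i-Y_{i-1}$, whose conditional variances we call $q_i$.

The $i$th product uses a spacing of at most $\min(\epsilon_i,t_i)$. By (2.2), the $i$th addition uses a spacing of at most $m_i=3\epsilon_i+u|Y_{i-1}|$. Its exact result lies within $\mathrm{fl}(t_i)$ of the floating-point number $\widehat y_{i-1}$, an observation used for deterministic rounding in [11]. Its variance, averaged over $\mathrm{fl}(t_i)$, is therefore at most $m_i\min(m_i,t_i)$. It follows that
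$$|\xi_i|\le4\Delta+u|Y_{i-1}|,\qquad q_i+G_{\epsilon_i}(t_i)\le C\epsilon_i\min(\epsilon_i,t_i)+CuY^*t_i.\tag{3.2}$$

Call $i$ interior if $[y_{i-1}-Y^*-\epsilon_i,\ y_i+Y^*+\epsilon_i]$ lies in the binade of $y_i$. In this case $\widehat y_{i-1}\in\epsilon_i\mathbb Z$ and the addition uses spacing $\epsilon_i$. Lemma 2.1(1) then gives $q_i=G_{\epsilon_i}(t_i)$.

Consider the other indices for which $y_i$ lies in a given binade of spacing $h$. Apart from at most three, their intervals $[y_{i-1},y_i]$ lie in that binade and within $Y^*+h$ of one of its ends. The sum of $\min(h,t_i)$ over these indices is thus at most $2Y^*+5h$. The spacings of the binades add up to at most $2\Delta$, and $uy\le2\Delta$. Hence (3.2) gives the pathwise bound
$$|Q-s^2|\le C\Delta(Y^*+\Delta).\tag{3.3}$$

Put $\bar s=s+\Delta$ and $m=\|Y^*\|_4$. By (3.2) and (3.3),
$$\|Q\|_2\le C\bar s(\bar s+m),\qquad\rho^2\le E\big[(4\Delta+uY^*)^2Q\big]\le(4\Delta+um)^2\|Q\|_2.$$
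Now (2.1) gives $m^4\le C\bar s(\bar s+m)^3$, so $m\le C\bar s$. Since $s^2\le\Delta y\le y^2$, we have $u\bar s\le3\Delta$. Therefore $\rho+E|Q-s^2|\le C\Delta\bar s$. Lemma 3.1 and $EQ=V(\widehat y)$ prove (3.1).

If $s/\Delta\to\infty$, then (3.1) gives normality. If $s/\Delta$ is bounded along a subsequence, so is $\sigma(\widehat y)/\Delta$. But $\widehat y$ avoids an open interval of length $\Delta$ whose closure contains $y$, so the standardized error cannot have a normal limit. ∎

We now allow arbitrary signs and any summation tree, with the products at the leaves. Let $z_v$ be the exact value at node $v$, and let $z_v+Z_v$ be the number actually rounded there. Put
$$\epsilon_v=\epsilon(z_v),\qquad\Delta=\max_v\epsilon_v,\qquad\nu=\sum_v\mathbb P\big(\epsilon(z_v+Z_v)\ne\epsilon_v\big).$$
Thus $\nu$ is the expected number of operations whose exponent is changed by earlier errors.

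**Theorem 3.4.** *For all data and every summation tree, $\sigma=\sigma(\widehat y)$ satisfies*
$$W(\widehat y-y,\sigma)^2\le C\big(\Delta\sigma+\nu\Delta^2+nu^2\sigma^2\big).$$

*Proof.* We may assume $\Delta>0$. Consider an auxiliary computation that always uses $R_{\epsilon_v}$ at node $v$, with the same uniform variable $U_v$. Let $\widetilde y$ be its result, $\widetilde\sigma$ its standard deviation, and $q_v$ its conditional variance at $v$.

Fix a spacing $h>0$. For a node $v$ with $\epsilon_v=h$, consider the descendants $w$ such that $\epsilon_w<h$ and $v$ is the first ancestor of $w$ with spacing at least $h$. A node with spacing at least $h$ returns a multiple of $h$, and finer roundings commute with translations by $h\mathbb Z$. So the operand at $v$ modulo $h$, and hence $q_v$, depends only on the $U_w$ of these descendants.

These sets of descendants are disjoint for distinct $v$ of spacing $h$. The corresponding $q_v$ are therefore independent. They lie in $[0,h^2/4]$, so their sum has variance at most $h^2\widetilde\sigma^2/4$. Adding standard deviations over $h=\Delta,\Delta/2,\dots$ gives $\sigma(Q)\le\Delta\widetilde\sigma$. Also $\rho\le\Delta\widetilde\sigma$, and Lemma 3.1 yields
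$$W(\widetilde y-y,\widetilde\sigma)^2\le C\Delta\widetilde\sigma.$$

Let $D_v$ be the difference between the two computations at $v$, and let $\Psi(z)=z^2+G_\Delta(z)$. At a leaf, $D_v=0$. At a node with children $v',v''$, the operands differ by $D=D_{v'}+D_{v''}$. The two summands are independent and centered, so Lemma 2.1(3) gives
$$E\Psi(D)\le E\Psi(D_{v'})+E\Psi(D_{v''}).$$

Condition on the operands. If both computations use the same spacing, Lemma 2.1(2) and (3) show that $\Psi(D_v)$ has mean $\Psi(D)$. Otherwise, $D_v-D$ is centered and bounded by $3\Delta+u|Z_v|$, so the mean of $\Psi$ increases by at most $C(\Delta^2+u^2Z_v^2)$. The rounding errors are orthogonal, whence $EZ_v^2\le\sigma^2$. Summing over the tree gives
$$E(\widehat y-\widetilde y)^2\le\delta^2:=C(\nu\Delta^2+nu^2\sigma^2).$$

It follows that $|\sigma-\widetilde\sigma|\le\delta$ and $W(\widehat y-y,\sigma)\le2\delta+C\sqrt{\Delta(\sigma+\delta)}$. This proves the theorem when $\delta\le\sigma$. When $\delta>\sigma$, use $W(\widehat y-y,\sigma)\le2\sigma$. ∎

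If $d_v$ is the distance from $|z_v|$ to the powers of two, the Bienaymé–Chebyshev inequality bounds the contribution of an addition to $\nu$ by $\min(1,\sigma^2/d_v^2)$. Products contribute nothing. Existing variance bounds can therefore be used to bound $\nu$ from the data.

### 3.2. Horner algorithm

Let $P(x)=\sum_{i=0}^na_ix^i$ have degree $n\ge1$, and let $x\ne0$. Rescaling $x$ and the coefficients by signed powers of two, we may assume $x\in[1,2)$ without changing the law of the result. The exact and computed values start from $r_0=\widehat r_0=a_n$, and step $k=1,\dots,n$ is
$$\begin{aligned}r_{2k-1}&=xr_{2k-2},&\qquad r_{2k}&=r_{2k-1}+a_{n-k},\\ \widehat r_{2k-1}&=\mathrm{fl}(x\widehat r_{2k-2}),&\widehat r_{2k}&=\mathrm{fl}(\widehat r_{2k-1}+a_{n-k}).\end{aligned}$$

We use the change of variable of [6, Section 4.1.2], scaled to the output. For $i\in\{2k-1,2k\}$, put
$$Y_i=x^{n-k}(\widehat r_i-r_i),\qquad\Delta_i=x^{n-k}\epsilon(r_i),\qquad\Gamma_i=x^{n-k}(\mathcal F-r_i).$$
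Starting from $Y_0=0$, one obtains $Y_i$ by stochastically rounding $Y_{i-1}$ to the grid $\Gamma_i$. Thus $Y$ is a martingale and a Markov chain, with
$$Y_{2n}=\widehat P(x)-P(x),\qquad|Y_i-Y_{i-1}|\le2\Delta_i+u|Y_{i-1}|.\tag{3.4}$$

Let $H_k$ and $h_k$ be the larger and the smaller of $\Delta_{2k-1}$ and $\Delta_{2k}$. Define
$$v_k=\frac{H_k^2}{6}+G_{h_k}(a_{n-k}x^{n-k}),\qquad s^2=\sum_{k=1}^nv_k.\tag{3.5}$$
These quantities depend only on the exact computation. In terms of the partial sums
$$T_k=x^{n-k}r_{2k}=\sum_{i=n-k}^na_ix^i,$$
we have $v_k\asymp H_k^2\asymp u^2\max(T_{k-1}^2,T_k^2)$.

Consider a sequence of problems $(p,P,x)$ with $nu^2\to0$. We say that a property holds for *most steps* if the sum of $v_k$ over the steps where it fails is $o(s^2)$. Our hypotheses are the following.

**(H1) Slow variation.** There is a constant $K$ such that, for every fixed $L$, most steps $k$ satisfy $L\le k\le n-L$ and
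$$|T_j|\le K|T_{j'}|\quad\text{for all }j,j'\in[k-L,k+L].$$

**(H2) Separation from powers of two.** For every fixed $A$ and most steps $k$, no power of two lies within $As/x^{n-k}$ of $|r_{2k-1}|$ or $|r_{2k}|$.

**(H3) Diophantine condition.** No subsequence of the points $x$ converges to an algebraic number. Moreover, there are constants $c_0>0$ and $0<\gamma<1$ such that
$$\langle mx\rangle+\langle mx^2\rangle\ge c_0m^{\gamma-1}\quad\text{for all integers }1\le m\le n^{1/2+\gamma}.$$

**Remark 3.5.** Hypothesis (H1) implies that $H^*=\max_kH_k$ is $o(s)$, and hence that $n\to\infty$. Indeed, a step carrying a fixed share of $s^2$ would have arbitrarily many neighbors of comparable weight.

If the coefficients have one sign, (H1) is equivalent to $s/\epsilon(P(x))\to\infty$. In this case $|T_k|$ is nondecreasing and $H^*\asymp\epsilon(P(x))$. With $K=2$, at most $2L$ steps fail (H1) for each binade containing $|T_k|$, and their total weight is at most $CL(H^*)^2$.

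Hypothesis (H1) also holds for arbitrary signs if $n\to\infty$, $|a_i|\le C|a_n|$, $x\ge1+c$ and $|P(x)|\ge c|a_n|x^n$, because $T_k$ then approaches $P(x)$ geometrically.

For the rest of this subsection, assume (H1)–(H3) and fix an integer $L\ge2$. Constants may depend on $K,c_0,\gamma$, but not on $L$. Limits are taken with $L$ fixed, and estimates are asserted far enough along the sequence.

Divide the steps into blocks $(k,\min(k+L,n)]$, indexed by $k=0,L,2L,\dots$. Let $S_k$ be the sum of the $v_j$ in block $k$, and let $\xi_k$ be the increment of $Y$ over it. Write $\mu_k$ for the law of $Y_{2k}$. For every starting point $y\in\Gamma_{2k}$, the transition probabilities define
$$q_k(y)=E[\xi_k^2\mid Y_{2k}=y],\qquad g_k(y)=E[|\xi_k|\mid Y_{2k}=y].$$
Equations (2.1) and (3.4), with Gronwall's inequality and $nu^2\to0$, give
$$\|Y_i\|_4\le Cs,\qquad q_k(y)\le E[\xi_k^4\mid Y_{2k}=y]^{1/2}\le C(S_k+Lu^2y^2).\tag{3.6}$$

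Call block $k$ *good* if it has the following three properties:

- $1\le k\le n-L$, and $|T_j|\le K|T_{j'}|$ for all $j,j'\in[k-1,k+L]$;
- the steps $k,\dots,k+L$ satisfy the condition in (H2) with $A=2L$;
- $H_k\ge sn^{-(1+\gamma)/2}$.

The other blocks have total weight $o(s^2)$. Indeed, if the first property fails, every step in the block fails (H1) with parameter $L+1$. If it holds, then $S_k\asymp LH_j^2$ for each $j\in[k,k+L]$. Failures of the second property then have weight $o(s^2)$ by (H2), and failures of the third have weight $O(s^2n^{-\gamma})$.

We write $\sum'$ for a sum over good blocks. For such a block, put
$$\mathcal W_k=\Gamma_{2k}\cap[-Ls,Ls],\qquad N_k=|\mathcal W_k|\asymp Ls/H_k.$$
The numbers $N_k$ tend to infinity uniformly. Started in $\mathcal W_k$, the chain moves by at most $CLH_k$ during the block, and each operation $i$ uses exactly the spacing $\Delta_i$. In particular,
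$$q_k(y)\le CS_k,\qquad g_k(y)\le CLH_k,\qquad q_k(y)\le CLH_kg_k(y)\quad(y\in\mathcal W_k).\tag{3.7}$$

We first show that nearly all starting points give the predicted variance. The calculation with uniform phases below is a standard idea from dithered quantization [7]. Here Weyl's criterion supplies the phases.

**Lemma 3.6.** *In every good block, the proportion of points $y\in\mathcal W_k$ with $|q_k(y)-S_k|>L^{-1/4}S_k$ is at most $3e^{-c\sqrt L}$.*

*Proof.* Consider one step $j$ of the block, and abbreviate $\Delta'=\Delta_{2j-1}$, $\Delta''=\Delta_{2j}$ and $t=a_{n-j}x^{n-j}$. With $w=Y_{2j-2}+T_{j-1}$, its increment is
$$R_{\Delta''}\big(R_{\Delta'}(w)+t\big)-w-t.\tag{3.8}$$
The ratio of the two spacings is a power of two. The law of (3.8) thus depends only on the phase $w/H_j$ modulo one. Its variance is a function $\chi_j$ of that phase, with values in $[0,H_j^2/2]$.

For a uniform phase, the mean of $\chi_j$ is $v_j$. To see this, note that the first rounding contributes $\Delta'^2/6$, and that its result is uniform on $\Delta'\mathbb Z$ modulo $H_j$. If $\Delta''\le\Delta'$, the second rounding contributes $G_{\Delta''}(t)$. If $\Delta''=M\Delta'$, split it by Lemma 2.1(1) into a rounding to $\Delta'\mathbb Z$, which preserves uniformity, and a rounding to $\Delta''\mathbb Z$. Its contribution is then
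$$G_{\Delta'}(t)+\frac{\Delta''^2}{M}\sum_{l=0}^{M-1}\frac lM\Big(1-\frac lM\Big)=G_{\Delta'}(t)+\frac{\Delta''^2-\Delta'^2}{6}.$$
Both cases agree with (3.5).

For a starting point $y$, set $\omega_l=(y+T_{k+l-1})/H_{k+l}$ modulo one, for $1\le l\le L$. Step $k+l$ has phase $\omega_l+z_{l-1}/H_{k+l}$, where $z_{l-1}$ is the displacement during the earlier steps of the block. This recursion makes sense for every $\omega\in(\mathbb R/\mathbb Z)^L$. It defines a function $F(\omega)=Ez_L^2$, and $q_k(y)=F(\omega(y))$.

By Lemma 2.1(2), changing $w$ by $\delta$ changes (3.8) by at most $2|\delta|$ in mean absolute value. Since $|z_L|\le CLH_k$, the functions $F/H_k^2$ are bounded and Lipschitz, uniformly over good blocks, for fixed $L$.

Suppose that $\omega$ is uniform. Since $z_{l-1}$ does not depend on $\omega_l$, the $L$ successive phases are independent and uniform. Moreover, $F(\omega)=E[\sum_l\chi_{k+l}\mid\omega]$. Jensen's inequality and Hoeffding's lemma give
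$$\int\exp\big(\eta(F(\omega)-S_k)/H_k^2\big)\,d\omega\le e^{C\eta^2L}\qquad(\eta\in\mathbb R).\tag{3.9}$$

As $y$ runs through $\mathcal W_k$, the vector $\omega(y)$ follows an arithmetic progression. The $l$th coordinate of its difference is $\Delta_{2k}/H_{k+l}=2^{e_l}x^l$, and there are only finitely many possible vectors $(e_l)$. Any fixed nontrivial integer combination of these coordinates stays away from $\mathbb Z$, since otherwise a limit point of $x$ would be algebraic.

Summing geometric series shows that every nontrivial character has average $o(1)$ along the progression. Approximation by trigonometric polynomials then shows that (3.9) also holds for the average over $\mathcal W_k$, up to a uniform $o(1)$. Markov's inequality with $\eta=\pm cL^{-1/4}$ completes the proof. ∎

We must now rule out a concentration of $\mu_k$ on the exceptional points. For $k\le n-2$, define
$$d_k(y)=\max_{2k<i\le2k+4}\mathrm{dist}(y,\Gamma_i).$$
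This quantity is small when the next two steps, started at $y$, are almost exact. In a good block, let $y_k$ be a minimizer of $d_k$ over $\mathcal W_k$. The next lemma shows that probability can accumulate only at this point.

**Lemma 3.7.** *In every good block, $d_k>0$ on $\mathcal W_k\setminus\{y_k\}$. For any sets $E_k\subset\mathcal W_k\setminus\{y_k\}$ with $|E_k|\le\beta N_k$,*
$${\sum}'S_k\mu_k(E_k)\le CL\beta^{\gamma/2}s^2.\tag{3.10}$$
*Moreover,*
$${\sum}'H_k\mu_k(y_k)g_k(y_k)=o(s^2).\tag{3.11}$$

*Proof.* Since $Y_i\in\Gamma_i$ and $|Y_i-y|$ is a submartingale, $g_k(y)\ge d_k(y)$. Lemma 3.2 and (3.6) give
$${\sum}'\sum_y\mu_k(y)^2d_k(y)\le{\sum}'\sum_y\mu_k(y)^2g_k(y)\le Cs.\tag{3.12}$$

Order the points of $\mathcal W_k$ by increasing $d_k$, starting with $y_k$, and let $d^{(j)}$ be the $j$th value. Among the first $j\ge2$ points, two differ by $m\Delta_{2k}$ with $1\le m\le2N_k/j$. Hence
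$$\langle m\Delta_{2k}/\Delta_i\rangle\le2d^{(j)}/\Delta_i\qquad(i=2k+1,\ 2k+3).$$
The two ratios $\Delta_{2k}/\Delta_i$ equal $2^ex$ and $2^{e'}x^2$, with $|e|,|e'|\le C$. Multiplying $m$ by a bounded power of two gives an integer $m'\le CN_k/j$ with
$$\langle m'x\rangle+\langle m'x^2\rangle\le Cd^{(j)}/H_k.$$
Since $m'\le CLn^{(1+\gamma)/2}\le n^{1/2+\gamma}$, hypothesis (H3) yields $d^{(j)}\ge cH_k(j/N_k)^{1-\gamma}$. This proves the first assertion, and also
$$\sum_{y\in E_k}\frac1{d_k(y)}\le\frac C{H_k}\sum_{j=2}^{|E_k|+1}\Big(\frac{N_k}j\Big)^{1-\gamma}\le\frac{CN_k\beta^\gamma}{H_k}\le\frac{CL^2s\beta^\gamma}{S_k}.$$

By the Cauchy–Schwarz inequality and (3.12), the square of the left side of (3.10) is at most
$$Cs\,{\sum}'S_k^2\sum_{y\in E_k}\frac1{d_k(y)}\le CL^2\beta^\gamma s^4.$$
In the same way, using (3.7), the square of the left side of (3.11) is at most $Cs\sum'H_k^2g_k(y_k)\le CLH^*s^3=o(s^4)$. ∎

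The two lemmas together give the main result.

**Theorem 3.8.** *Suppose that $nu^2\to0$ and that (H1)–(H3) hold. Let $\pi_k=\max_z\mathbb P(\widehat r_{2k}=z)$. Then*
$$V(\widehat P(x))=\sum_{k=1}^nv_k(1-\pi_k)+o(s^2),\tag{3.13}$$
$$W(\widehat P(x)-P(x),s)^2\le\sum_{k=1}^nv_k\pi_k+o(s^2).\tag{3.14}$$
*In particular, the following statements are equivalent:*

1. *$W(\widehat P(x)-P(x),s)=o(s)$;*
2. *$V(\widehat P(x))/s^2\to1$;*
3. *two independent runs $\widehat r$ and $\widehat r\,'$ satisfy $\sum_kv_k\mathbb P(\widehat r_{2k}=\widehat r\,'_{2k})=o(s^2)$.*

*Whether or not these statements hold, for every fixed $t>0$,*
$$\mathbb P\big(|\widehat P(x)-P(x)|\ge ts\big)\le4(1-\Phi(t))+o(1).\tag{3.15}$$

*Proof.* Apply Lemma 3.1 to the increments of $Y$, grouped into the blocks above. By (3.6),
$$\rho^2\le C\sum_k(S_k^2+L^2u^4s^4)=o(s^4).$$
Define the nonnegative variable
$$D={\sum}'S_k\mathbf 1\{Y_{2k}=y_k\}.$$
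We estimate $E|Q-s^2+D|$ by separating five contributions.

- Blocks that are not good contribute $o(s^2)$, by (3.6).
- In good blocks, the events $|Y_{2k}|>Ls$ have probability at most $CL^{-2}$. By (3.6), they contribute at most $(CL^{-2}+o(1))s^2$.
- Points of $\mathcal W_k\setminus\{y_k\}$ that are not exceptional in Lemma 3.6 contribute at most $L^{-1/4}s^2$.
- The exceptional points other than $y_k$ contribute at most $CLe^{-c\sqrt L}s^2$, by (3.7) and (3.10).
- The points $y_k$ contribute $\sum'\mu_k(y_k)q_k(y_k)=o(s^2)$, by (3.7) and (3.11).

Consequently,
$$E|\tau-s^2+D|\le(CL^{-1/4}+o(1))s^2.\tag{3.16}$$

Next we compare $\mu_k(y_k)$ with $\pi_j$, for a step $j$ in a good block $k$. Starting from $y_k$, we have $E|Y_{2j}-y_k|\le g_k(y_k)$. All but at most one of the possible values of $Y_{2j}$ lie at distance at least $cH_k$ from $y_k$. Markov's inequality gives
$$\pi_j\ge\mu_k(y_k)\big(1-Cg_k(y_k)/H_k\big).$$

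In the other direction, choose a most likely value of $Y_{2j}$ for each step in the block. Each of these values can be reached from at most $CL$ points of $\mathcal W_k$. Let $E_k$ contain all such points except $y_k$. Then $|E_k|\le CL^2=o(N_k)$, and
$$\pi_j\le\mu_k(y_k)+\mu_k(E_k)+CL^{-2}.$$
Multiply both inequalities by $v_j$ and sum. Equations (3.10) and (3.11) give
$$\Big|ED-\sum_{j=1}^nv_j\pi_j\Big|\le(CL^{-2}+o(1))s^2.\tag{3.17}$$

The time $\tau$ does not depend on $L$, and $L$ is arbitrary. Thus (3.16), (3.17) and Lemma 3.1 prove (3.13) and (3.14). These show that statements 1 and 2 are each equivalent to $\sum_kv_k\pi_k=o(s^2)$. So is statement 3, by the Cauchy–Schwarz inequality and
$$\pi_k^2\le\mathbb P(\widehat r_{2k}=\widehat r\,'_{2k})\le\pi_k.$$

Finally, $D\ge0$ and (3.16) give $E(\tau-s^2)_+=o(s^2)$. For every fixed $\eta>0$, the absolute error is therefore at most $\max_{r\le(1+\eta)s^2}|B_r|$ with probability $1-o(1)$. The reflection principle, followed by $\eta\to0$, proves (3.15). ∎

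Statement 3 concerns an observable feature of repeated runs. There is also a sufficient condition on the exact computation. Call $y\in\Gamma_{2k}$ an *$A$-trap* if
$$|y|\le As\qquad\text{and}\qquad d_k(y)\le AH_k^2/s.$$

**(H4) Absence of traps.** For every fixed $A$, most steps have no $A$-trap.

**Corollary 3.9.** *If $nu^2\to0$ and (H1)–(H4) hold, then $W(\widehat P(x)-P(x),s)=o(s)$.*

*Proof.* Fix $A\ge1$. If a most likely value of $Y_{2k}$ lies outside $[-As,As]$, then $\pi_k\le CA^{-2}$. Apply Lemma 3.2 separately to the even and the odd steps. It gives $\sum\pi_k^2AH_k^2/s\le Cs$, where the sum is over the remaining steps $k\le n-2$ with no $A$-trap. The Cauchy–Schwarz inequality now yields $\sum_kv_k\pi_k\le(CA^{-1/2}+o(1))s^2$. Let $A\to\infty$ and use (3.14). ∎

## 4. Normality of the error at typical points

We now show that (H2)–(H4) exclude few evaluation points. Throughout this section, a proportion of points $x$ is measured relative to the $1/u$ elements of $\mathcal F\cap[1,2)$.

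### 4.1. The Diophantine condition

The following lemma is a floating-point version of a classical metric result for the parabola; see [16].

**Lemma 4.1.** *Fix $\theta,\varepsilon\in(0,1)$. There are sets $\mathcal X_p\subset\mathcal F\cap[1,2)$, of proportion at least $1-\theta$ for large $p$, such that (H3) holds whenever $p\to\infty$, $x\in\mathcal X_p$ and $n\le u^{-2+\varepsilon}$. The constants $c_0,\gamma$ depend only on $\theta,\varepsilon$.*

*Proof.* Take $\gamma=\varepsilon/20$, so that $n^{1/2+\gamma}\le u^{-1+8\gamma}$, and let $c_0\le1/2$. Suppose that the inequality in (H3) fails for some $m\in[M,2M)$, where $1\le M\le u^{-1+8\gamma}$ is a power of two. The integers $m_1,m_2$ nearest to $mx,mx^2$ satisfy
$$|m_1^2-mm_2|\le CM^\gamma.$$
There are $O(M)$ choices for $m_1$ and $O(M^\gamma)$ for this difference. The divisor bound then leaves $O(M^\gamma)$ choices for $m$. Each pair $(m,m_1)$ confines $x$ to an interval of length at most $2c_0M^{\gamma-2}$. The proportion excluded is therefore at most
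$$C\sum_MM^{1+2\gamma}(c_0M^{\gamma-2}+u)\le Cc_0+o(1),$$
where $C$ depends only on $\gamma$. Choose $c_0$ so that $Cc_0\le\theta/2$.

Enumerate the real algebraic numbers. For $1\le j\le p$, also exclude the points within $\theta2^{-j-3}$ of the $j$th number. This removes a proportion of at most $\theta/4+pu$ and rules out algebraic limit points. ∎

### 4.2. Arbitrary polynomials

**Theorem 4.2.** *Let $p\to\infty$. For each $p$, let $P$ be any polynomial with coefficients in $\mathcal F$ and degree $n\ge1$, where $\log n=o(p)$. Let $X_p\subset\mathcal F\cap[1,2)$ be sets such that (H1) holds, with the same $K$, along every sequence $x\in X_p$. After removing a proportion $o(1)$ of the points of $\mathcal F\cap[1,2)$,*
$$W(\widehat P(x)-P(x),s)=o(s)$$
*holds uniformly over the remaining $x\in X_p$.*

By Remark 3.5, if the coefficients have one sign, $X_p$ may consist of all points where $s/\epsilon(P(x))$ exceeds any prescribed sequence tending to infinity.

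*Proof.* Since $\theta$ in Lemma 4.1 is arbitrary, a diagonal argument allows us to assume $X_p\subset\mathcal X_p$. We show that (H2) and (H4) hold along every sequence after removing a vanishing proportion of points. Corollary 3.9 then applies.

Call a step *$L$-regular* if it satisfies the condition in (H1) with parameter $L$, and if $H_k\ge sn^{-(1+\gamma)/2}$. Most steps are $L$-regular. Each $|a_i|x^i$ is at most $2\max_j|T_j|$, so
$$\sum_i|a_i|x^i\le Cns/u,\qquad s\le Cnu|T_k|\quad\text{if $k$ is $L$-regular}.\tag{4.1}$$

*Step 1: powers of two.* Fix $L$ and $A$. Suppose that $k$ is $L$-regular and that steps $k$ and $k+j$ both fail (H2), where $1\le j\le L$. By (4.1), for large $p$,
$$|r_{2k}-\alpha|+|r_{2k+2j}-\alpha'|\le C_Lu^{1/2}|r_{2k}|.$$
Here $\alpha$ has the form $\pm2^e$ or $\pm2^e+a_{n-k}$, and $\alpha'$ has the form $\pm2^{e'}$ or $\pm2^{e'}+a_{n-k-j}$.

Both $2^e$ and $2^{e'}$ are within a factor $C_L$ of $|r_{2k}|$. By (4.1), $|r_{2k}|$ is within a factor $Cn^22^n$ of $\max_i|a_i|$. Thus $(k,j,\alpha,\alpha')$ belongs to a list of $O_L(n^2)$ possibilities that does not depend on $x$.

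We have $r_{2k+2j}=x^jr_{2k}+g(x)$, where $g$ is a polynomial of degree less than $j$, determined by $k$ and $j$. Hence
$$\big|x^j+(g(x)-\alpha')/\alpha\big|\le C_Lu^{1/2}.$$
The polynomial on the left is monic, so $x$ lies within $C_Lu^{1/(2L)}$ of one of its roots. Such points have total proportion $O_L(n^2u^{1/(2L)})=o(1)$.

At every other point, the $L$-regular steps that fail (H2) are more than $L$ apart. Each satisfies $v_k\le(C/L)\sum_{k<j\le k+L}v_j$, so their total weight is at most $Cs^2/L$. Letting $L$ and $A$ grow sufficiently slowly proves (H2) outside a vanishing proportion.

*Step 2: localization of the traps.* Fix $A\ge1$, and divide $[1,2)$ into dyadic intervals $I$ of length $\ell\asymp u^{1/3}$. For floating-point numbers $x,x_0\in I$, differentiation and (4.1) give
$$|T_j(x)-T_j(x_0)|\le C\ell n^2s(x_0)/u.\tag{4.2}$$
Since $n=u^{-o(1)}$, it follows that $s(x)\asymp s(x_0)$ and that
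$$\sum_k\max_{x\in I\cap\mathcal F}\frac{v_k(x)}{s(x)^2}\le C.$$

Fix $I$ and $k$. Let $Z$ be the set of $x\in X_p\cap I$ at which step $k$ is 2-regular and has an $A$-trap. It suffices to prove, uniformly in $I$ and $k$, that
$$|Z|=o(\ell/u).\tag{4.3}$$
Indeed, the relative weight of such steps then has average $o(1)$ over $x$. Markov's inequality and a diagonal argument in $A$ give (H4) outside a vanishing proportion.

*Step 3: traps as approximate integer points.* If $Z$ is nonempty, choose $x_0\in Z$ and put $N=s(x_0)/H_k(x_0)$. Then $N\to\infty$ uniformly and $N\le n^{(1+\gamma)/2}$. By (4.1) and (4.2), $T_{k-1}$, $T_k$ and $T_{k+1}$ vary by a relative amount $o(1)$ on $I$.

We can therefore choose a power of two $\eta\asymp u|r_{2k}(x_0)|$ dividing every floating-point number within a factor two of $r_{2k}(x)$, $r_{2k+1}(x)$ or $r_{2k+3}(x)$, for $x\in I$. Regard these values as polynomials in $x$, and put $f=r_{2k}/\eta$ and
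$$\phi(x)=\frac{(r_{2k},r_{2k+1},r_{2k+3})}{\eta}=\Big(f,\ xf,\ x^2f+\frac{a_{n-k-1}}\eta x\Big).$$

For a trap $y$ at $x\in Z$, let $t=y/(\eta x^{n-k})$. Then $|t|\le CAN$. The first coordinate of $\phi(x)+t(1,x,x^2)$ is an integer, and the other two are within $CA/N$ of integers. Introduce the norm
$$|w|_*=\max\big(|w_0|/N,\ N|w_1-x_0w_0|,\ N|w_2-x_0^2w_0|\big).$$
Since $N^2\ell\to0$, every $\phi(x)$ with $x\in Z$ is within distance $A'=CA$ of $\mathbb Z^3$ in this norm.

On the other hand, every nonzero integer vector has norm at least $M=cN^{\gamma/4}$. This is immediate when $w_0=0$ or $|w_0|>N^{1+\gamma/4}$. In the remaining case, $1\le|w_0|\le n^{1/2+\gamma}$, and (H3) at $x_0$ gives
$$|w|_*\ge\tfrac12c_0N|w_0|^{\gamma-1}\ge cN^{\gamma/4}.$$

*Step 4: counting by second differences.* We have
$$\phi''(x)=f''(x)(1,x,x^2)+\big(0,\ 2f'(x),\ 4xf'(x)+2f(x)\big).$$
Thus $\kappa=|\phi''(x_0)|_*$ is at least $cN|f(x_0)|\ge c/u$. By (4.1), both $|\phi''|_*$ and $|\phi'''|_*$ are at most $n^C/u$ on $I$. Hence $\kappa=u^{-1+o(1)}$, and $|\phi''(x)-\phi''(x_0)|_*\le\kappa/2$ throughout $I$.

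Suppose that $a,b>0$ and that $x,x+a,x+b,x+a+b$ all belong to $Z$. The vector
$$\phi(x+a+b)-\phi(x+a)-\phi(x+b)+\phi(x)$$
has norm between $ab\kappa/2$ and $2ab\kappa$, and lies within $4A'$ of $\mathbb Z^3$. Since $M\to\infty$, we must have
$$ab\kappa\le8A'\qquad\text{or}\qquad ab\kappa\ge M/4.$$

Fix an integer $J$, and choose a power of two $a_*\asymp u^{1/2}$. For $a\in\{a_*,2a_*,\dots,Ja_*\}$, each half-open interval of length $M/(4a\kappa)$ meets $Z\cap(Z-a)$ in a set of diameter at most $8A'/(a\kappa)$. Both lengths are $u^{1/2+o(1)}$, which is much larger than $u$ and much smaller than $\ell$. Therefore
$$|Z\cap(Z-a)|\le C(A'/M)\,\ell/u=o(\ell/u).$$

The $J$ translates $Z-ja_*$, $0\le j<J$, lie in a set of $(1+o(1))\ell/u$ multiples of $u$, and their pairwise intersections have size $o(\ell/u)$. Inclusion-exclusion gives $J|Z|\le(1+o(1))\ell/u$. As $J$ is arbitrary, (4.3) follows. ∎

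### 4.3. Repeated multiplication

For $P(x)=ax^n$, the additions are exact and no new data enter the computation. The variance then has a closed asymptotic form.

**Corollary 4.3.** *Let $n,p\to\infty$, and compute $ax^n$ by $n$ successive multiplications. The relative error, divided by*
$$u\sqrt{\frac n{16\ln2}},$$
*converges to $\mathcal N(0,1)$ in Wasserstein distance in each of the following cases:*

1. *$a=1$ and $\log n=o(p)$, outside a vanishing proportion of $x\in\mathcal F\cap[1,2)$;*
2. *$n\le u^{-2+\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, outside a vanishing proportion of the pairs $(a,x)\in(\mathcal F\cap[1,2))^2$.*

*Proof.* Here $T_k=ax^n$, so (H1) holds. As before, we may restrict to $x\in\mathcal X_p$. For every fixed integer $m\ne0$, the number $m\log_2x$ stays away from $\mathbb Z$. By Weyl's criterion, the numbers $\log_2(ax^k)$, $1\le k\le n$, become equidistributed modulo one, uniformly in $a$. Consequently,
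$$\frac{s^2}{(ax^n)^2}=\frac{u^2}6\sum_{k=1}^n4^{-\{\log_2(ax^k)\}}\sim\frac{nu^2}6\int_0^14^{-t}\,dt=\frac{nu^2}{16\ln2}.$$
The first case follows from Theorem 4.2.

In the second case, equidistribution and $\sqrt n\,u\to0$ give (H2). An $A$-trap at step $k$ gives a floating-point number $z$ within $CA\sqrt n$ spacings of $ax^k$, such that $zx$ and $zx^2$ lie within $CA\epsilon(z)/\sqrt n$ of $\epsilon(z)\mathbb Z$. If two numbers with the latter property lie $m$ spacings apart in one binade, then $\langle mx\rangle+\langle mx^2\rangle\le CA/\sqrt n$. Hypothesis (H3) forces $m/\sqrt n\to\infty$.

As $a$ varies, $ax^k$ crosses at most two binades in steps comparable to their spacings. For each $k$, the proportion of $a$ giving an $A$-trap is thus $o(1)$, uniformly. Averaging over $k$, applying Markov's inequality and letting $A$ grow slowly gives (H4) outside a vanishing proportion of $a$. Corollary 3.9 completes the proof. ∎

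## 5. Bounds analysis

Whenever $W(\widehat y-y,s)=o(s)$, we have, for every fixed $\lambda\in(0,1)$,
$$\mathbb P\big(|\widehat y-y|\le s\,\Phi^{-1}(1-\lambda/2)\big)\longrightarrow1-\lambda.\tag{5.1}$$
This bound is asymptotically exact: multiplying it by any fixed factor below one loses the stated probability. In particular, the error really has order $s$.

For $x^n$ and $nu\to0$, the general Horner bounds of [6] on the relative error have leading terms $2u\sqrt{n\ln(2/\lambda)}$ by Azuma–Hoeffding and $u\sqrt{2n/\lambda}$ by Bienaymé–Chebyshev. Table 1 compares them with (5.1). Part of the gap arises because the general bounds also count the additions, which are exact here.

| Probability $1-\lambda$ | Limiting quantile | Azuma–Hoeffding [6] | Bienaymé–Chebyshev [6] |
|---|---|---|---|
| 0.90 | 0.49 | 3.46 | 4.47 |
| 0.95 | 0.59 | 3.84 | 6.32 |
| 0.99 | 0.77 | 4.60 | 14.1 |

*Table 1. Asymptotic values for the relative error of $x^n$, in units of $\sqrt n\,u$, under the assumptions of Corollary 4.3(1).*

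Theorems 3.3 and 3.8 and Corollary 4.3(2) also apply in parts of the range $nu\gg1$, $nu^2\ll1$ that motivated the variance method. Even when traps destroy normality, (3.15) shows that, under the hypotheses of Theorem 3.8, the limiting tail is at most twice the normal tail.

## 6. Non-normal examples

### 6.1. Horner algorithm

The correction involving $\pi_k$ in Theorem 3.8 cannot be omitted.

**Proposition 6.1.** *For every $\alpha>0$, there is a sequence of Horner evaluations satisfying $nu^2\to0$ and (H1)–(H3) for which $(\widehat P(x)-P(x))/s$ converges in law to the position at time one of a standard Brownian motion absorbed at $-\alpha$. This limit has an atom of mass $2(1-\Phi(\alpha))$.*

*Proof.* Let $n\to\infty$ with $nu\to0$. Apply Lemma 4.1 with $\theta<1/4$, and choose $x\in\mathcal X_p$ whose last two bits are zero. Then $3x\in\mathcal F$. Put
$$z_k=3\cdot2^{\lfloor k\log_2x\rfloor},\qquad a_{n-k}=z_k-xz_{k-1}\quad(1\le k\le n),\qquad a_n=3+2um,$$
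where $m=O(\sqrt n)$ is a positive integer. The floating-point numbers $z_k$ and $xz_{k-1}$ are within a factor two, so their difference belongs to $\mathcal F$ by Sterbenz's lemma.

We have $r_{2k}=z_k+2umx^k$. Thus $T_k\asymp x^n$ and $s\asymp\sqrt n\,ux^n$, and (H1) holds. Up to powers of two, the intermediate values equal $3+o(1)$ or $3x+o(1)$. Since $x$ stays away from $4/3$, (H2) holds, and $s$ does not depend on $m$ for large $p$. Choose $m$ so that $w=2umx^n$ satisfies $w/s\to\alpha$.

The point $-w$ belongs to every grid $\Gamma_i$, so the chain can neither cross it nor leave it. For $L>\alpha$, Lemma 3.7 gives $y_k=-w$ in every good block. Let $\tau^*$ be the first time that $B$ reaches $-w$. Then $\tau\le\tau^*$, and $D=0$ on the event $\tau<\tau^*$. Considering this event and its complement separately gives
$$|\tau-\min(s^2,\tau^*)|\le|\tau-s^2+D|.$$
By (3.16) and the Itô isometry, $\|B_\tau-B_{\min(s^2,\tau^*)}\|_2=o(s)$. Brownian scaling identifies the limit, and the reflection principle gives the mass of its atom. ∎

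Some arithmetic condition on $x$ is also necessary. Take $x=1$, $a_n=3/2$ and all other coefficients equal to $u/2$, with $n\to\infty$ and $nu\to0$. Then (H1) and (H2) hold. The multiplications are exact and the addition errors are independent and equal to $\pm u/2$, so $\pi_k=O(k^{-1/2})$. The variance is $nu^2/4$, whereas $s^2=5nu^2/12$.

### 6.2. Inner product

The term involving $\nu$ in Theorem 3.4 cannot be omitted either. Sum from left to right the term $1+mu$, followed by $m^2$ copies of the pair $(-u/2,u/2)$, where $m\to\infty$ and $m^2u\to0$.

Above one, each pair moves the computed sum by $-u$, $0$ or $u$, with probabilities $1/4$, $1/2$ and $1/4$. At one, both additions are exact and the sum returns to one. By Donsker's theorem, $(\widehat y-y)/(mu)$ converges to the position at time $1/2$ of a Brownian motion absorbed at $-1$. The limit is not normal, although $\sigma/\Delta\asymp m\to\infty$ and $nu^2\to0$.

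## 7. Conclusion

For left-to-right inner products with nonnegative terms, the SR error is asymptotically normal exactly when it extends over many floating-point numbers. With arbitrary signs, changes of exponent form an additional obstacle.

For Horner's algorithm under (H1)–(H3) and $nu^2\to0$, the roundings produce the variance predicted by uniform phases, except for the probability held at the most likely value. This gives both a variance formula and a criterion for normality that involves only two runs. For degrees $u^{-o(1)}$ and slowly varying partial sums, the exceptional evaluation points have vanishing proportion.

A useful convergence rate for Horner's algorithm remains open, as do the limit laws near algebraic evaluation points and the case of recurrences with several state variables.
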